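# FACILITY LOCATION WITH NOISY PAIRWISE PREDICTIONS AND ARBITRARILY SMALL CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study metric Uncapacitated Facility Location (UFL) with an oracle that reports whether two clients share a facility in a fixed optimum. Each answer is wrong independently with probability at most $\alpha$, and repeating a query does not change it. Existing algorithms first recover clusters from the answers, so they need the clusters to be large. We ask whether a near-optimal *cost* can be achieved when the clusters are too small to be recovered.

We show that it can. A polynomial-time algorithm has expected approximation ratio $1+O(\alpha^{c})$ on every metric instance, where $c>0$ is an absolute constant. Nothing is assumed about the number or sizes of the clusters. The best ratio previously known in this generality was $1.463\ldots$, which is attained without an oracle. Our main tool is a dichotomy: either a fractional solution can be rounded almost without loss, or the obstruction to rounding yields a list of likely partners that is short enough to test against the oracle. We also prove that the exponent $c$ cannot exceed $3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

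## 1 INTRODUCTION

The worst-case approximability of metric UFL is now settled. Guha & Khuller (1999) proved a hardness threshold of $1.463\ldots$, and the best algorithm long had ratio $1.488$ (Li, 2013). Recent work reaches the threshold (OpenAI, 2026; Hajiaghayi et al., 2026). Further progress therefore needs extra information. Predictions have supplied it for clustering (Ergun et al., 2022), constraint satisfaction (Cohen-Addad et al., 2024; Ghoshal et al., 2025), and covering problems (Aamand et al., 2025).

Same-cluster queries were introduced by Ashtiani et al. (2016), and persistent noise was studied by Mazumdar & Saha (2017) and Ailon et al. (2018). Among $n$ items, clusters of size $\tilde\Omega(\sqrt n)$ can be recovered in polynomial time. This is nearly optimal under the planted clique conjecture (Mukherjee et al., 2022).

The work closest to ours is Anonymous (2027), which brings this oracle to UFL. It obtains a $(1+\varepsilon)$-approximation for every $\alpha<1/2$ by recovering the clusters of a sample. The required sample exists only if each of the $k$ optimal clusters has $\Omega(k\log|\mathcal C|)$ clients, where $\mathcal C$ is the client set. That paper motivates its size condition by observing that constant-size clusters cannot be recovered.

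We ask whether this obstacle to recovery is also an obstacle to approximation. Suppose that every cluster has three clients and the error rate is exactly $\alpha$. A client then has two true partners and about $\alpha|\mathcal C|$ reported ones. It lies in about $\alpha^3|\mathcal C|^2/2$ triangles of positive answers. However small the constant $\alpha$ is, almost everything the oracle endorses is false. *Does the achievable ratio nevertheless tend to $1$ with $\alpha$, uniformly over all instances?*

### 1.1 Problem Setting

An instance has facilities $\mathcal F$ with opening costs $f_i\ge0$, clients $\mathcal C$, and a metric $d$ on $\mathcal F\cup\mathcal C$. We minimize
$$\mathrm{cost}(O)=\sum_{i\in O}f_i+\sum_{j\in\mathcal C}d(j,O)$$
over nonempty $O\subseteq\mathcal F$. Fix an optimum of cost $\mathrm{OPT}$, with clusters $C_1^*,\dots,C_k^*$.

### 1.2 Prediction Model and Our Contributions

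**Noisy pairwise queries.** For each unordered pair of clients, a bit $G(a,y)$ indicates whether they lie in the same optimal cluster. The bits are wrong independently. Their error probabilities are at most $\alpha$, and may be unequal and unknown. This is model (M2) of Anonymous (2027).

**Results.** Theorem 1 gives expected ratio $1+O(\alpha^{1/1800})$ on every instance, in polynomial time whose degree does not depend on $\alpha$. To our knowledge, no ratio below $1.463\ldots$ was known for unrestricted instances at any constant noise rate. Theorem 2 shows that, for algorithms with such a running time, the dependence on $\alpha$ must be polynomial.

The constants are not optimized, and the guarantee is informative only for small $\alpha$. The algorithm may read every pair. We do not decide whether an approximation scheme exists for a fixed $\alpha>0$.

**Techniques.** Fractional partitions of bounded rank with small codegrees can be rounded almost perfectly (Frankl & Rödl, 1985; Pippenger & Spencer, 1989; Kahn, 1996). Our candidate clusters have unbounded size, so we prove a rounding lemma with no dependence on rank. It uses a Markov chain whose stationary law is a product measure. Adding transitions to restore a product form is an idea from queueing theory (Chao et al., 1999).

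We then search for a fractional solution that is spread out enough to round. Wherever the search fails, it produces a short list of likely partners. This is in the spirit of the spread-versus-structure arguments of Alweiss et al. (2021). We test the lists, merge clients, and repeat. Since later lists depend on earlier answers, we control the reuse of the oracle with randomized response and the exponential mechanism (McSherry & Talwar, 2007), as in adaptive data analysis (Dwork et al., 2015).

## 2 PRELIMINARIES

Let $n=|\mathcal F|+|\mathcal C|$. In Sections 3–5, $\varepsilon$ is smaller than a suitable absolute constant, $1/\varepsilon$ is an integer at most $n$, and $\alpha\le\varepsilon^{900}$. The remaining cases are handled in the proof of Theorem 1. We set
$$p=\varepsilon^2,\quad M=\varepsilon^{-7},\quad \theta=\varepsilon^{14},\quad R=\varepsilon^{-20},\quad \beta=\varepsilon^{300},\quad s=10\left\lceil\frac{\ln n}{\ln(1/\varepsilon)}\right\rceil .$$
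Note that $\varepsilon^{-s}\le n^{20}$. All constants in $O(\cdot)$ are absolute. We write $x^+=\max\{x,0\}$ and $\pi(X)=\sum_{j\in X}\pi_j$. Running times are expected running times, and real numbers are handled to polynomially many bits.

## 3 PENALTIES AND CANDIDATE SETS

We first allow a client to pay a penalty instead of connecting. Penalties followed by a repair step also appear in Hajiaghayi et al. (2026). This is the only place where we use the triangle inequality.

**Lemma 1.** *One can compute penalties $\pi^0_j\ge0$, with total $\Pi\le2\,\mathrm{OPT}/\sqrt\varepsilon$, that have the following property. Put*
$$\mathrm{pc}(O)=\sum_{i\in O}f_i+\sum_{j\in\mathcal C}\min\{d(j,O),\pi^0_j\}.$$
*Every $O\subseteq\mathcal F$ can be extended in polynomial time to a solution of cost at most $(1+\sqrt\varepsilon)\,\mathrm{pc}(O)+2\sqrt\varepsilon\,\mathrm{OPT}$.*

For weights $\pi_j$ on a client set $V$, and $X\subseteq V$, define
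$$c(X)=\min\Big\{\pi(X),\ \min_{i}\Big(f_i+\sum_{j\in X}\min\{d(i,j),\pi_j\}\Big)\Big\}.$$
For all $X,X'\subseteq V$, this gives
$$c(X)\le c(X')+\pi(X\setminus X').\tag{1}$$
A *cover* is a family of sets with union $V$. Its cost is the sum of their $c$-values. The next lemma removes some large clusters and reduces the rest to polynomially many small candidates.

**Lemma 2.** *A randomized polynomial-time procedure outputs a number $c_0$, a set $V\subseteq\mathcal C$, weights $0<\pi_j\le\pi_j^0$ on $V$, and a family $\mathcal S$ of subsets of $V$. The family has size $n^{O(1)}$, contains all singletons, and is closed under subsets. Its members have size at most $s$. Moreover:*

1. *Every cover of $V$ yields a set $O$ with $\mathrm{pc}(O)$ at most $c_0$ plus the cost of the cover.*
2. *With probability at least $1-1/n$, the output equals that of an ideal procedure which is independent of $G$. For the ideal output there are sets $S_t\in\mathcal S$ with $S_t\subseteq C_t^*$ such that*
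$$B:=\sum_t c(S_t)+\pi\Big(V\setminus\bigcup_tS_t\Big)\quad\text{satisfies}\quad \mathbb E[c_0+B]\le(1+\varepsilon)\mathrm{OPT}+6\varepsilon\Pi .$$

## 4 ROUNDING AND HINTS

This section does not use the oracle. Suppose that $V$ is partitioned into linearly ordered *blocks*. For each nonempty $S\in\mathcal S$, take the set of blocks that $S$ meets, and let $\mathcal J$ be the resulting family. It is closed under nonempty subsets and contains all singletons.

For $J\in\mathcal J$, let $c(J)$ be the $c$-value of the union of its blocks. Let $J^{<v}$ be the set of its blocks that precede $v$. A *fractional partition* is a vector $x\ge0$ on $\mathcal J$ with $\sum_{J\ni v}x_J=1$ for every block $v$. Its cost is $c(x)=\sum_Jx_Jc(J)$.

**Lemma 3.** *Let $x$ be a fractional partition, let $W$ contain each block independently with probability $p$, and put*
$$\sigma_v(W)=\sum_{J\ni v}x_J\,p^{-|J^{<v}|}\,\mathbf 1[J^{<v}\subseteq W].$$
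*In polynomial time one can sample a cover of expected cost at most*
$$(1+\varepsilon)c(x)+\sum_v\pi(v)\big(\varepsilon+2\,\mathbb E(1-\sigma_v)^+\big).$$

Since $\mathbb E\sigma_v=1$, the loss is small when $\sigma_v$ has small variance. We try to achieve this by averaging many LP solutions, each penalized for resembling the earlier ones.

Each block $v$ keeps *records*. A record is a set of blocks preceding $v$, together with a mass. Let $w(u)$ be the total mass of the records of $v$ that contain $u$, and define
$$\Lambda_q=\{u:w(u)\ge\theta^q\}\qquad(q\ge1).$$
A record $I$ permanently stores its *traces* $I_m=I\cap\Lambda_m$ for $1\le m\le s$. The traces use the lists as they stood at the start of the iteration that created $I$.

A set $J\ni v$ is *flagged for $v$* if $I=J^{<v}$ satisfies either of the following.

- **(A)** $|I\cap\Lambda_q|\ge Mq^2$ for some $q\ge1$.
- **(B)** For some $1\le m\le s$, the records $I'$ with $|I\cap I'_m|\ge m$ have total mass at least $\theta^m$.

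> **Algorithm 1** Fractional Partition and Hints
>
> 1. Start with no records, and repeat the following $N=\theta^{-(s+1)}$ times.
>    - Find a fractional partition $x$ minimizing $c(x)+2\sum_v\pi(v)\sum_{J\text{ flagged for }v}x_J$.
>    - For every $v$ and every $J\ni v$ that was not flagged for $v$, give $v$ the record $J^{<v}$ with mass $x_J/N$.
> 2. For each $v$, form a measure $h_v$ on pairs (set of blocks, integer).
>    - For $q\le s$, put mass $2^{-q-1}$ on $(\Lambda_q,Mq^2)$.
>    - For each record $I$ and each $m\le s$, put $2^{-m-1}$ times the mass of $I$ on $(I_m,m)$.
> 3. **Return** the average $\bar x$ of the $N$ solutions and the *hints* $h_v$.

Each hint has total mass at most $1$. We say that $h_v$ *points to* a set $J$ of blocks if, for some $m\ge1$,
$$h_v\{(Y,m):|Y\cap J|\ge m\}\ge\theta^{2m}.$$

**Lemma 4.** *Algorithm 1 runs in polynomial time. Every $(Y,m)$ in the support of a hint satisfies*
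$$|Y|\le Q_m:=\theta^{-2\lceil\sqrt{m/M}\rceil}.$$
*Let $P$ be any partition of the blocks into members of $\mathcal J$, and let $P(v)$ be the part containing $v$. Rounding $\bar x$ by Lemma 3 gives expected cost at most*
$$\sum_{J\in P}c(J)+2\sum_{v:\ h_v\text{ points to }P(v)}\pi(v)+4\varepsilon\Pi .$$

Thus either the rounded solution competes with $P$, or the hints carry information about $P$.

## 5 PAIRWISE MEMBERSHIP QUERIES

**Leaders and levels.** Blocks start as single clients. Each block $v$ has a *leader* $\ell(v)\in v$ and a key
$$\kappa(v)=\sqrt{\pi(v)\,\pi_{\ell(v)}}.$$
Blocks are ordered by decreasing key, with ties broken by a fixed order on leaders. A block may *join* an earlier block, and the earlier block keeps its leader.

The *level* of $v$ is the largest $r\ge0$ such that the clients of $v$ heavier than $\pi(v)/R^r$ have total weight at most $\pi(v)/100$. Every level satisfies $R^r\le2n$. A block of level $0$ will rely on its leader's answers, while a block of higher level will take a vote.

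**Lemma 5.** *Every block of level $0$ has $\pi(v)\le R^2\pi_{\ell(v)}$. Over any sequence of joins, the total weight of the joining blocks of level $r$ is $O((r+1)\log R)\,\Pi$.*

**Copies of the oracle.** From now on we access $G$ only through noisier copies, generated independently given $G$.

- The *strong copy* has a bit $H(a,y)$ for each ordered pair, obtained by flipping $G(a,y)$ with probability $\beta$. We call $H(a,\cdot)$ the *row* of $a$.
- A *weak copy of bias $\gamma\le1/2$* has a sign $\xi(a,y)\in\{\pm1\}$ for each unordered pair. It equals $2G(a,y)-1$ with probability $(1+\gamma)/2$.

A weak copy is *reliable* under some conditioning if its signs are independent, with means in $[0.98\gamma,\gamma]$ inside optimal clusters and in $[-\gamma,-0.98\gamma]$ across them.

**Lemma 6.** *Condition on weak copies of total bias at most $2$.*

1. *If we also condition on $H$, then a new weak copy is reliable.*
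2. *If we instead also condition on every row except that of $a$, then the entries of that row are independent. Each disagrees with the truth with probability at most $2\beta$.*

**Proposals.** For each $r\ge0$ with $R^r\le2n$, put
$$T_r=\varepsilon^{-2(r+1)},\qquad\gamma_r=\varepsilon^{3(r+1)},\qquad K_r=\big(8\theta^{-4}\exp(\varepsilon^{-6r})\big)^4 .$$
Let $T=\sum_rT_r$, which is polynomial in $n$.

> **Algorithm 2** Proposal by a Block $v$ of Level $r$
>
> **Require:** The hint $h_v$, the strong copy $H$, and a weak copy $\xi$ of bias $\gamma_r$
>
> 1. *Shortlist.* Start with the zero measure $\mu$, and let $t_m=\min\{m,\lceil5\gamma_r^{-2}\ln Q_m\rceil\}$. For every $(Y,m)$ in the support of $h_v$, and every $Z\in\mathcal J$ with $Z\subseteq Y$ and $|Z|=t_m$:
>    - Extend $Z$ by the first $m-t_m$ blocks $u\in Y\setminus Z$ satisfying $\sum_{z\in Z}\xi(\ell(u),\ell(z))>0$.
>    - If enough such blocks exist, add mass $h_v(Y,m)\,Q_m^{-t_m}$ to the resulting set.
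> 2. *Verdicts.* Define a bit $b(u)$ for each block $u\ne v$. If $r=0$, let $b(u)=H(\ell(v),\ell(u))$. If $r\ge1$, let $b(u)=1$ exactly when
> $$\sum_{a\in v:\ \pi_a\le\pi(v)/R^r}\pi_a\,\xi(a,\ell(u))\ge\gamma_r\pi(v)/2 .$$
> 3. *Selection.* Give each set $U$ the weight $\mu(U)K_r^{\,b(U)-|U|/2}$, where $b(U)=\sum_{u\in U}b(u)$. Give abstention the weight $1$. Sample in proportion to these weights. If a set $U$ is drawn, pick $u\in U$ uniformly, and **propose** to $u$ if $b(u)=1$.

The measure $\mu$ has total mass at most $1$, because $Y$ has at most $Q_m^{t_m}$ subsets of size $t_m$. Call $\mu$ *rich* if, for some $m$, it gives mass at least $4K_r^{-m/4}$ to $m$-element sets whose leaders all lie in the optimal cluster of $\ell(v)$.

**Lemma 7.** *Suppose that $h_v$ points to some $J\in\mathcal J$ whose leaders all lie in the optimal cluster of $\ell(v)$. If $\xi$ is reliable, then $\mu$ is rich with probability at least $1/2$.*

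**Lemma 8.** *Fix $\mu$, suppose that the verdicts are independent, and let $\delta\le1/2$.*

1. *The probability of proposing to some block $u$ with $\Pr[b(u)=1]\le\delta$ is at most $2\delta K_r$.*
2. *Suppose that $\mu$ is rich, and that $\Pr[b(u)=0]\le\delta$ whenever $\ell(u)$ and $\ell(v)$ share an optimal cluster. With probability at least $1-8\delta$, the verdicts are such that the selection step makes a proposal with probability at least $1/4$.*

> **Algorithm 3** Facility Location with Clusters of Arbitrary Size
>
> 1. Apply Lemmas 1 and 2. Make each client of $V$ a block, and generate $H$.
> 2. For $\tau=1,\dots,T$:
>    - Run Algorithm 1, and round $\bar x$ to a cover.
>    - Draw a level $r_\tau$ independently, with $\Pr[r_\tau=r]=T_r/T$.
>    - Call the step *live* if $\sum_{\tau'<\tau}\gamma_{r_{\tau'}}\le1$. If it is not live, skip the rest of the step.
>    - Generate a new weak copy of bias $\gamma_{r_\tau}$. Run Algorithm 2 for every block of level $r_\tau$.
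>    - Toss a fair coin for every block. Block $v$ joins $u$ if $v$ proposed to $u$, $v$ has heads, and $u$ has tails.
> 3. Convert the cheapest cover to a solution by Lemmas 2 and 1. **Return** the better of this solution and a $2$-approximation.

**Lemma 9.** *Fix any ideal output of Lemma 2. The cheapest cover found by Algorithm 3 has expected cost at most $B+O(\varepsilon)\Pi$.*

**Theorem 1.** *Given a pairwise oracle with error rate at most $\alpha$, a randomized algorithm finds a solution to any metric UFL instance with expected cost at most*
$$\big(1+O(\alpha^{1/1800})\big)\,\mathrm{OPT}.$$
*The expectation is over the oracle and the algorithm. The running time is a polynomial in the input size that does not depend on $\alpha$.*

By Markov's inequality, the ratio is $1+O(\alpha^{1/1800}/\delta)$ with probability at least $1-\delta$.

## 6 LOWER BOUNDS

An exact oracle reveals an optimal solution. Very little noise is enough to destroy this. We encode a cut in the parities of the numbers of clusters of various types, and then simulate the oracle without knowing the cut. Simulating advice is also the strategy behind the lower bounds of Ghoshal et al. (2025) and Anonymous (2027).

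**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $1/1800$ in Theorem 1 cannot be replaced by any $c>3$. This holds even when every optimal cluster has at most three clients and every answer is wrong with probability exactly $\alpha$.*

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REFERENCES

A. Aamand, J. Y. Chen, S. Gollapudi, S. Silwal, and H. Wu. Improved approximations for hard graph problems using predictions. arXiv:2505.23967, 2025.

N. Ailon, A. Bhattacharya, R. Jaiswal, and A. Kumar. Approximate clustering with same-cluster queries. *ITCS*, 2018.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

Anonymous. Robust algorithms for facility location with noisy predictions. Submitted to *ICLR*, 2027.

H. Ashtiani, S. Kushagra, and S. Ben-David. Clustering with same-cluster queries. *NeurIPS*, 2016.

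X. Chao, M. Miyazawa, and M. Pinedo. *Queueing Networks: Customers, Signals and Product Form Solutions*. Wiley, 1999.

V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

J. Ergun, Z. Feng, S. Silwal, D. Woodruff, and S. Zhou. Learning-augmented $k$-means clustering. *ICLR*, 2022.

P. Frankl and V. Rödl. Near perfect coverings in graphs and hypergraphs. *European Journal of Combinatorics*, 1985.

S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.

S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 1999.

M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

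J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms*, 1996.

S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 2013.

A. Mazumdar and B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

C. S. Mukherjee, P. Peng, and J. Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. arXiv:2202.08522, 2022.

OpenAI. The approximation threshold for metric $k$-median. Preprint, September 2026.

N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *Journal of Combinatorial Theory, Series A*, 1989.

M. Yannakakis. Node- and edge-deletion NP-complete problems. *STOC*, 1978.

## A PROOF OF LEMMA 1

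Take a $2$-approximate solution $A$, and discard facilities that serve no client. Let $C_a$ be the clients served by $a\in A$, and put
$$\rho_a=\frac{f_a}{\sqrt\varepsilon\,|C_a|},\qquad\pi^0_j=\min_{a\in A}\big(d(j,a)+\rho_a\big).$$
Then $\Pi\le\mathrm{cost}(A)/\sqrt\varepsilon$.

Call $a$ *essential* if it attains this minimum for some client. By the triangle inequality, an essential $a$ has $\rho_a\le\rho_{a'}+d(a,a')$ for all $a'\in A$. Hence $\pi^0_j\ge\rho_a-d(j,a)$ for every client $j$.

Given $O$, open every essential $a$ with $d(a,O)>\rho_a$. Every client $j$ is now within distance $\pi^0_j$ of an open facility. For a newly opened $a$ and $j\in C_a$, we have $\min\{d(j,O),\pi^0_j\}\ge\rho_a-d(j,a)$. Therefore
$$f_a=\sqrt\varepsilon\,|C_a|\rho_a\le\sqrt\varepsilon\sum_{j\in C_a}\big(\min\{d(j,O),\pi^0_j\}+d(j,a)\big).$$
Summing over $a$ bounds the new opening costs by $\sqrt\varepsilon\,(\mathrm{pc}(O)+\mathrm{cost}(A))$. ∎

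## B PROOF OF LEMMA 2

**The procedure.** Start with $\pi=\pi^0$, and write $g_{ij}=(\pi_j-d(i,j))^+$. While some facility $i$ has $\sum_jg_{ij}>f_i/\varepsilon$, open it and replace each $\pi_j$ by $\min\{\pi_j,d(i,j)\}$. This is greedy augmentation (Guha & Khuller, 1999). Each opening costs at most $\varepsilon$ times the decrease in total penalty, so it spends at most $\varepsilon\Pi$.

For each $i$ with $f_i>0$, sample a set $X_i$ by including each client $j$ independently with probability $\min\{1,sg_{ij}/(\varepsilon^2f_i)\}$. If $f_i=0$, then all $g_{ij}$ vanish and we put $X_i=\emptyset$. We have $\mathbb E|X_i|\le s/\varepsilon^3$. If $|X_i|>s/\varepsilon^4$, replace $X_i$ by the empty set; this happens with probability at most $\varepsilon$. Each $X_i$ now has at most $(e/\varepsilon^4)^s=n^{O(1)}$ subsets of size at most $s$.

Put $G(y,y)=1$. Let $\Gamma(Z)$ be the set of clients $y$ with $G(y,z)=1$ for more than two thirds of the $z\in Z$. For every $s$-element subset $Z$ of some $X_i$, *accept* $D=\Gamma(Z)$ if $Z\subseteq D=\Gamma(D)$. Serve each distinct accepted set by its best single facility.

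Let $c_0$ be the greedy opening cost plus the cost of serving the accepted sets. Let $V$ be the remaining clients of positive weight. Let $\mathcal S$ consist of the singletons of $V$ and all subsets of the sets $X_i\cap V$ of size at most $s$. Part 1 follows by opening, for each member $X$ of the cover with $c(X)<\pi(X)$, a facility attaining $c(X)$.

**The ideal procedure.** It accepts exactly those optimal clusters that have at least $s$ clients in some $X_i$. Fix the samples, and for each such cluster fix $s$ of these clients as its *seed*. Put $s_0=s/10$, so that $\varepsilon^{s_0}\le1/n$. Consider two events.

- (i) For all client sets $X,Y$ of size at least $s_0$, at most $1/20$ of the answers on $X\times Y$ are wrong.
- (ii) For every client $y$, and every $Z$ that is a seed or an optimal cluster of size at least $s_0$, at most $1/20$ of the answers on $\{y\}\times Z$ are wrong.

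By averaging, it suffices to check (i) for $|X|=|Y|=s_0$. A violation needs more than $s_0^2/40$ distinct wrong pairs. So (i) fails with probability at most $n^{2s_0}(2\alpha^{1/40})^{s_0^2}\le n^{-19}$. Event (ii) fails with probability at most $2n^2(2\alpha^{1/20})^{s_0}\le n^{-19}$. Assume that both hold.

Let $D=\Gamma(D)$ with $|D|\ge s$. By (i), more than a $2/3-1/20>0.6$ fraction of $D\times D$ consists of same-cluster pairs. So some optimal cluster $C$ has $|C\cap D|>0.6|D|$.

If $|D\setminus C|\ge s_0$, the positive answers on $(D\setminus C)\times D$ have density at most $0.45$, contradicting $D\subseteq\Gamma(D)$. Thus $|C\cap D|\ge0.9|D|$. If $|C\setminus D|\ge s_0$, the density on $(C\setminus D)\times D$ is at least $0.85$, contradicting $\Gamma(D)\subseteq D$. Thus $|C|\le1.1|D|$.

By (ii), each client of $C$ now has at least $0.84|D|$ positive answers into $D$. Every other client has at most $0.16|D|$. Hence $D=\Gamma(D)=C$, so every accepted set is ideally accepted. Conversely, if $Z$ is the seed of $C$, then (ii) gives $\Gamma(Z)=C=\Gamma(C)$. The two procedures therefore agree.

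**Cost.** Let $i$ serve $C_t^*$ in the optimum, and let $\mathrm{OPT}_t=f_i+\sum_{j\in C_t^*}d(i,j)$. Call $j\in C_t^*$ *light* if its sampling probability for $X_i$ is less than $1$.

Suppose first that the light clients have total gain $\sum g_{ij}>\varepsilon f_i$. Before truncation, $|X_i\cap C_t^*|$ has mean at least $s/\varepsilon$, and its variance is at most its mean. By Chebyshev's inequality and the truncation bound, $C_t^*$ is accepted with probability at least $1-5\varepsilon$. An accepted cluster costs at most $\mathrm{OPT}_t$.

Suppose next that the light clients have total gain at most $\varepsilon f_i$. If $X_i$ was not truncated and $C_t^*$ was not accepted, put $S_t=X_i\cap C_t^*\in\mathcal S$. Only light clients are missing from $S_t$, and $\pi_j=\min\{d(i,j),\pi_j\}+g_{ij}$. Hence
$$c(S_t)+\pi(C_t^*\setminus S_t)\le\mathrm{OPT}_t+\varepsilon f_i .$$

In all other cases put $S_t=\emptyset$. The cluster thus contributes at most $(1+\varepsilon)\mathrm{OPT}_t$, except on an event of probability at most $5\varepsilon$, where it contributes $\pi(C_t^*)$. Sum over $t$ and add the greedy cost. ∎

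## C PROOF OF LEMMA 3

Consider a continuous-time Markov chain on sets $W$ of blocks, with three kinds of transition.

- *Arrival.* At rate $1$, block $v$ is put into $W$, whether or not it is already present.
- *Purchase.* Each $J\in\mathcal J$ with $J\subseteq W$ is bought at rate $x_Jp^{-|J|}$. Each of its blocks then stays in $W$ independently with probability $p$.
- *Correction.* An absent block $v$ is inserted at rate $(\sigma_v(W)-1)^+$. A present block $v$ is deleted at rate $\frac{1-p}{p}(1-\sigma_v(W))^+$.

We claim that the product measure of density $p$ is stationary. For any function $F$ of $W$, write $\partial_vF(W)=F(W\cup\{v\})-F(W\setminus\{v\})$. Neither $\partial_vF$ nor $\sigma_v$ depends on whether $v\in W$. Under the product measure, arrivals and corrections together therefore change $\mathbb EF$ at rate
$$(1-p)\sum_v\mathbb E\big[\big(1+(\sigma_v-1)^+-(1-\sigma_v)^+\big)\partial_vF\big]=(1-p)\sum_v\mathbb E[\sigma_v\,\partial_vF].$$
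Purchases change it at rate $-\sum_Jx_J\big(\mathbb E[F\mid J\subseteq W]-\mathbb EF\big)$. Conditioning on the blocks of $J$ one at a time gives
$$\mathbb E[F\mid J\subseteq W]-\mathbb EF=(1-p)\sum_{v\in J}\mathbb E[\partial_vF\mid J^{<v}\subseteq W].$$
Multiplying by $x_J$ and summing gives $(1-p)\sum_v\mathbb E[\sigma_v\,\partial_vF]$. The two rates cancel, which proves the claim.

Run the chain $1/\varepsilon$ times from its stationary law, each time for duration $t_0=-\ln(1-\varepsilon)$. In one run, a block has at least one arrival with probability exactly $\varepsilon$.

Couple the runs as follows. Each block independently chooses one run uniformly. In that run its arrivals form a Poisson process conditioned to be nonempty, and in the other runs it has none. Each run, viewed alone, has the correct law.

Return all purchased sets, together with each uncovered block on its own. By stationarity, $J$ is bought $x_Jt_0/\varepsilon\le(1+\varepsilon)x_J$ times in expectation.

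Every block arrives in some run. If it is never purchased, then in that run it is either deleted by a correction or still present at the end. A union bound over the runs gives
$$\Pr[v\text{ is uncovered}]\le\varepsilon^{-1}\big(t_0\,\mathbb E(1-\sigma_v)^++p\big)\le2\,\mathbb E(1-\sigma_v)^++\varepsilon .$$
An uncovered block costs at most $\pi(v)$. Finally, the expected total transition rate under the stationary law is $O(n)$, so the simulation takes polynomial time. ∎

## D PROOF OF LEMMA 4

Both $N$ and $|\mathcal J|$ are polynomial in $n$, which gives the running time. Fix a block $v$. Each iteration gives it records of total mass at most $1/N$. A flagged set stays flagged, because the lists only grow and the traces never change.

**Sizes.** Let $q\le s$ and $u\in\Lambda_q$. Iterations that began with $u\notin\Lambda_{q+1}$ contributed at most $\theta^{q+1}+1/N\le\theta^q/2$ to $w(u)$. The other iterations therefore contributed at least $\theta^q/2$.

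By (A), each record had fewer than $M(q+1)^2$ members in $\Lambda_{q+1}$ when it was created. The records have total mass at most $1$, so
$$|\Lambda_q|\le2M(q+1)^2\theta^{-q}\le\theta^{-2q}=Q_{Mq^2}.$$
For a trace $I_m$, put $q=\lceil\sqrt{m/M}\rceil$. Then (A) gives $|I_m|<Mm^2\le M^3q^4\le M^{4q}=Q_m$.

**LP value.** If $J$ is ever flagged for $v$, then $h_v$ points to $J$. Under (A) we have $q\le s$ and $2^{-q-1}\ge\theta^{2Mq^2}$. Under (B) we have $2^{-m-1}\theta^m\ge\theta^{2m}$.

Let $1-\varphi_v$ be the final total mass of the records of $v$. The partition $P$ is feasible in every iteration. So is the partition into singletons, whose parts are never flagged. Averaging the LP values gives
$$c(\bar x)+2\sum_v\pi(v)\varphi_v\le\min\Big\{\Pi,\ \sum_{J\in P}c(J)+2\sum_{v:\ h_v\text{ points to }P(v)}\pi(v)\Big\}.\tag{2}$$

**Variance.** Write $\lambda_I$ for the mass of a record $I$, and let
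$$\sigma'=\sum_I\lambda_I\,p^{-|I|}\,\mathbf 1[I\subseteq W].$$
With $\sigma_v$ defined from $\bar x$, we have $\sigma'\le\sigma_v$ and $\mathbb E\sigma'=1-\varphi_v$. Also
$$\operatorname{Var}\sigma'=\sum_{I,I'}\lambda_I\lambda_{I'}\big(p^{-|I\cap I'|}-1\big).$$
Pairs from the same iteration contribute at most $p^{-s}/N\le\theta$.

Now fix a record $I$. Take $w$ and the lists at the start of its iteration, and consider only records $I'$ from earlier iterations. Let $1\le m\le s$. If $|I\cap I'|\ge m$, then either $|I\cap I'_m|\ge m$, or some $u\in I$ lies in $I'\setminus I'_m$.

Since (B) fails for $I$, the first case has mass less than $\theta^m$. For a fixed $u$, the second case has mass at most $\min\{w(u),\theta^m+1/N\}\le\min\{w(u),2\theta^m\}$. Split $I$ into its part in $\Lambda_m$ and its parts in $\Lambda_{q+1}\setminus\Lambda_q$ for $q\ge m$; members with $w(u)=0$ contribute nothing. Since (A) fails for $I$,
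$$\sum_{u\in I}\min\{w(u),2\theta^m\}\le2Mm^2\theta^m+\sum_{q\ge m}M(q+1)^2\theta^q\le10Mm^2\theta^m .$$
Consequently,
$$\sum_{I'\text{ earlier}}\lambda_{I'}\big(p^{-|I\cap I'|}-1\big)\le11M\sum_{m\ge1}m^2(\theta/p)^m\le22M\theta/p .$$
It follows that $\operatorname{Var}\sigma'\le44\varepsilon^5+\theta\le\varepsilon^2$. Hence $\mathbb E(1-\sigma_v)^+\le\mathbb E(1-\sigma')^+\le\varphi_v+\varepsilon$. Lemma 3 and (2) give the stated bound. ∎

## E PROOF OF LEMMA 5

The key of a client's block starts at the client's weight and never decreases. So every client of $v$ has weight at most $\kappa(v)$. A block of level $0$ contains a client heavier than $\pi(v)/R$. Thus $\kappa(v)>\pi(v)/R$, which is the first claim.

Suppose that $v$ joins $u$, so $\kappa(u)\ge\kappa(v)$. If $\pi(u)\ge\pi(v)$, the new block has at least twice the weight of $v$. Otherwise $\pi_{\ell(u)}\ge\pi_{\ell(v)}$, and the new squared key is at least $\kappa(u)^2+\kappa(v)^2\ge2\kappa(v)^2$. In both cases, the quantity $\pi(\cdot)\kappa(\cdot)^2$ at least doubles for the clients of $v$.

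After the block of a client $a$ has joined other blocks $t$ times, it therefore satisfies
$$\pi(v)^3\ge\pi(v)\kappa(v)^2\ge2^t\pi_a^3 .$$
So $\pi_a>\pi(v)/R^{r+1}$ holds for at most $3(r+1)\log_2R+1$ joining blocks $v\ni a$. In a block of level $r$, such clients carry more than $1/100$ of the weight. Charging the block's weight to them proves the second claim. ∎

## F PROOF OF LEMMA 6

Different unordered pairs are independent, and they remain so under the conditioning. Observing a weak copy of bias $\gamma$ multiplies the odds that an entry of $G$ is wrong by at most $(1+\gamma)/(1-\gamma)\le e^{3\gamma}$. Observing an entry of $H$ multiplies them by at most $1/\beta$. The prior odds are at most $2\alpha\le2\beta^3$.

In part 1, each pair has two observed entries of $H$. Its posterior error probability is at most $2e^6\beta\le1/100$, which gives reliability.

In part 2, each pair containing $a$ has one observed entry. The entry $H(a,y)$ is therefore wrong with probability at most $\beta+2e^6\beta^2\le2\beta$. ∎

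## G PROOF OF LEMMA 7

Let $m$ witness that $h_v$ points to $J$, and write $t=t_m$ and $Q=Q_m$. For every $(Y,m)$ with $|Y\cap J|\ge m$, fix a set $Z\subseteq Y\cap J$ of size $t$. It belongs to $\mathcal J$.

If $t=m$, then $Z$ already has the required form. Otherwise, Hoeffding's inequality shows that the sign test misjudges a given $u\in Y\setminus Z$ with probability at most $\exp(-t(0.98\gamma_r)^2/2)\le Q^{-2}$. So with probability at least $3/4$, the set $Z$ is extended to $m$ blocks whose leaders all lie in the correct cluster.

By Markov's inequality, with probability at least $1/2$ this happens for at least half of the relevant $h_v$-mass. The resulting sets then have $\mu$-mass at least $\theta^{2m}Q^{-t}/2$.

If $m\le M$, then $Q^t\le\theta^{-2m}$. If $m>M$, then $\ln Q\le4\sqrt{m/M}\,\ln(1/\theta)$, and for small $\varepsilon$,
$$t\ln Q\le\frac{6\ln^2Q}{\gamma_r^2}\le\frac{96\,m\ln^2(1/\theta)}{M\gamma_r^2}\le m\,\varepsilon^{-6r}.$$
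In either case, the mass is at least $\frac12\big(\theta^4\exp(-\varepsilon^{-6r})\big)^m\ge4K_r^{-m/4}$. ∎

## H PROOF OF LEMMA 8

For part 1, fix $u$ with $\Pr[b(u)=1]\le\delta$, and fix the other verdicts. Changing $b(u)$ from $0$ to $1$ multiplies the weight of each set containing $u$ by $K_r$. It does not decrease the total weight. So the probability of picking $u$ grows by a factor of at most $K_r$, and
$$\Pr[\text{propose to }u]\le\frac{\delta K_r}{1-\delta}\,\Pr[u\text{ is picked and }b(u)=0].$$
The events on the right are disjoint for different $u$. Summing proves part 1.

For part 2, consider the $m$-element sets that witness richness. Each has more than $m/4$ zero verdicts with probability at most $4\delta$. With probability at least $1-8\delta$, at least half of their mass therefore satisfies $b(U)\ge3m/4$. These sets then have total weight at least $2$.

Abstention and all sets with $b(U)\le|U|/2$ together have weight at most $2$. So a set with a majority of ones is drawn with probability at least $1/2$. It leads to a proposal with probability at least $1/2$. ∎

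## I PROOF OF LEMMA 9

Call a client *misplaced* if it is not in the optimal cluster of its block's leader. Let $\mathrm{err}_\tau$ be the weight of the misplaced clients at the start of step $\tau$. Call a block *clean* if at most one tenth of its weight is misplaced.

A proposal from $v$ to $u$ is *harmful* in either of two cases.

- The level of $v$ is $0$, and $\ell(u)$ and $\ell(v)$ lie in different optimal clusters.
- The level of $v$ is positive, and the optimal cluster of $\ell(u)$ contains at most half the weight of $v$.

A join arising from any other proposal does not increase the misplaced weight. The coins ensure that a receiving block does not move in the same step. So every $\mathrm{err}_\tau$ is at most the total weight $\pi(v)$ summed over harmful proposals.

**Positive levels.** Consider a live step with $r_\tau=r\ge1$, and condition on $H$ and the past. By Lemma 6, the new weak copy is reliable. Let $v$ have level $r$. Its shortlist uses only pairs outside $v$. Its verdicts use disjoint sets of pairs, each with one end in $v$. The verdicts are therefore independent of each other and of $\mu$.

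Let $\phi$ be the fraction of the weight of $v$ that lies in the optimal cluster of $\ell(u)$. The sum defining $b(u)$ has mean within $0.03\gamma_r\pi(v)$ of $(2\phi-1)\gamma_r\pi(v)$. The squares of its coefficients sum to at most $\pi(v)^2/R^r$. By Hoeffding's inequality, $b(u)=0$ when $\phi\le1/2$, and $b(u)=1$ when $\phi\ge0.9$, except with probability
$$\exp(-\gamma_r^2R^r/32)\le\delta_r:=\exp(-\varepsilon^{-8r}/32).$$
Level $r$ is drawn $T_r$ times in expectation. By Lemma 8, harmful proposals at positive levels have expected total weight at most
$$\sum_{r\ge1}2T_r\delta_rK_r\,\Pi\le\varepsilon\Pi .$$
Here we used $\ln(T_rK_r)=O(\varepsilon^{-6r})$ for $r\ge1$.

**Level zero.** A leader's row is used repeatedly, so we need a different argument. Say that a block of level $0$ *stalls* when it runs Algorithm 2 with a rich shortlist, but its verdicts give it a proposal probability below $1/4$.

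Fix a client $a$. Consider a modified run with the same random choices, in which the level-$0$ proposals of the block led by $a$ are suppressed. This run never reads the row of $a$.

A proposal that does not result in a join has no effect on the real run. Hence the two runs agree until the block led by $a$ joins another block. After that, $a$ is never again a leader. So every shortlist that $a$ faces in the real run also occurs, at the same step, in the modified run.

Condition on the drawn levels, all weak copies, all other rows, and all internal randomness except that of $a$'s selection steps at level $0$. The weak copies have total bias at most $2$. The shortlists of the modified run are now fixed, and part 2 of Lemma 6 applies to the row of $a$.

By Lemma 8 with $\delta=2\beta$, each of these shortlists gives a harmful proposal with probability at most $4\beta K_0$. It gives a stall with probability at most $16\beta$. There are at most $T_0$ such shortlists in expectation, and Lemma 5 bounds the weight of the block by $R^2\pi_a$.

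Now sum over $a$. Since $K_0=O(\varepsilon^{-224})$, harmful proposals and stalls at level $0$ have expected total weight at most
$$T_0R^2(4K_0+16)\beta\,\Pi=O(\varepsilon^{34})\,\Pi\le\varepsilon\Pi .$$
In particular, for every $\tau$,
$$\mathbb E\,\mathrm{err}_\tau\le2\varepsilon\Pi .\tag{3}$$

**The comparison partition.** At the start of step $\tau$, form a partition $P_\tau$ of the blocks. For each $t$, the blocks that meet $S_t$ and have their leader in $C_t^*$ form one part, if there are any. All remaining blocks are singleton parts. Every part belongs to $\mathcal J$.

Apply (1) to each part of the first kind with $X'=S_t$, and use $c(v)\le\pi(v)$ for the remaining blocks. Every client charged in this way is misplaced or lies in no $S_t$. Hence
$$\sum_{J\in P_\tau}c(J)\le B+\mathrm{err}_\tau .\tag{4}$$

Call $v$ *ready* if it is clean and $h_v$ points to $P_\tau(v)$. Let $X_{\tau,r}$ be the total weight of the ready blocks of level $r$ if step $\tau$ is live, and $0$ otherwise. It is determined before $r_\tau$ is drawn.

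**Ready blocks have small weight on average.** Suppose that $v$ is ready in a live step and its level $r$ is drawn. By Lemma 7, its shortlist is rich with conditional probability at least $1/2$. The coins turn a proposal into a join with probability $1/4$.

If $r\ge1$, part 2 of Lemma 8 applies with $\delta=\delta_r$, since $v$ is clean. So $v$ joins with probability at least $1/64$. If $r=0$, it joins with probability at least $\frac1{16}\big(\frac12-\Pr[v\text{ stalls}]\big)$.

Lemma 5 and the bound on stalls now give
$$\frac{T_r}{T}\sum_\tau\mathbb EX_{\tau,r}=O((r+1)\log R)\,\Pi .$$
Divide by $T_r$ and sum over the levels:
$$\frac1T\sum_\tau\sum_r\mathbb EX_{\tau,r}\le\sum_{r\ge0}O((r+1)\log R)\,\varepsilon^{2(r+1)}\,\Pi=O(\varepsilon)\Pi .\tag{5}$$

**Conclusion.** Blocks that are not clean have total weight at most $10\,\mathrm{err}_\tau$. By Markov's inequality, a step fails to be live with probability at most $\sum_rT_r\gamma_r\le2\varepsilon$. Lemma 4 and (4) therefore bound the expected cost of the cover at step $\tau$ by
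$$B+21\,\mathbb E\,\mathrm{err}_\tau+2\sum_r\mathbb EX_{\tau,r}+8\varepsilon\Pi .$$
By (3) and (5), the average of these bounds over $\tau$ is $B+O(\varepsilon)\Pi$. The cheapest cover costs no more than the average. ∎

## J PROOF OF THEOREM 1

Put $\varepsilon=1/\lfloor\alpha^{-1/900}\rfloor$, so that $\alpha\le\varepsilon^{900}$ and $\varepsilon\le2\alpha^{1/900}$. If $\varepsilon$ exceeds the absolute constant of Section 2, a $2$-approximation suffices.

If $1/\varepsilon>n$, every answer is correct except with probability $n^2\alpha\le\varepsilon$. Serve each connected component of the positive answers by its best facility, and return the better of this solution and a $2$-approximation. This also covers $\alpha=0$.

Otherwise run Algorithm 3. With the ideal preprocessing, Lemmas 2 and 9 give a set $O$ with
$$\mathbb E\,\mathrm{pc}(O)\le(1+\varepsilon)\mathrm{OPT}+O(\varepsilon)\Pi=(1+O(\sqrt\varepsilon))\,\mathrm{OPT}.$$
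By Lemma 1, the final solution obeys a bound of the same form. The real preprocessing differs from the ideal one with probability at most $1/n\le\varepsilon$. The output never costs more than $2\,\mathrm{OPT}$, so this adds at most $2\varepsilon\,\mathrm{OPT}$.

Finally, $|\mathcal S|$, $N$, $T$, the supports of the hints, and all $\log K_r$ are bounded by fixed polynomials in $n$. ∎

## K PROOF OF THEOREM 2

Maximum Cut is NP-hard on cubic graphs (Yannakakis, 1978). Take a cubic graph with $\nu$ vertices, and put $\eta=\alpha^3$ and $L=\lceil\nu/\eta\rceil$.

**The instance.** For each edge, create a *group* of $4L+1$ clients. Create a facility for each of the following sets of clients, called its members.

- Every single client, with opening cost $2$.
- Every pair inside a group, with opening cost $2$.
- For each vertex, every triple with one client from each incident group, with opening cost $3$.

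A facility is at distance $1$ from its members and $3$ from all other clients. Two distinct clients, or two distinct facilities, are at distance $2$. This is a metric.

Split each opening cost equally among the members. A client pays exactly $2$ in total if it is a member of exactly one open facility and that facility is a pair or a triple. Otherwise it pays at least $3$.

Colour each vertex by the parity of its number of open triples. Groups have odd size, so the group of every monochromatic edge contains a client paying at least $3$. The cost is thus at least $2|\mathcal C|$ plus the number of monochromatic edges.

Conversely, let $x\in\{0,1\}^\nu$ be a maximum cut. Partition the clients into $L+x_u$ triples at each vertex $u$, $L-x_ux_v$ pairs at each edge $uv$, and one singleton at each uncut edge. This attains the lower bound. So $\mathrm{OPT}=O(\nu^2/\alpha^3)$, and every optimal solution reveals a maximum cut. Permute each group uniformly at random, and let the oracle refer to the resulting optimum.

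**Simulating the oracle.** Every pattern of answers inside a true pair or triple has probability at least $\eta$. Its answers can therefore be generated in two stages. With probability $\eta$ the cluster is *erased*, and its answers are independent Bernoulli$(\alpha)$ bits, just as across clusters. Otherwise it *survives*, and its answers follow a fixed law depending only on $\alpha$ and its size.

By the random permutations, the whole oracle can be sampled from the numbers of survivors at the $\nu$ vertices and $3\nu/2$ edges. These numbers are independent. Each has law $\mathrm{Bin}(L',1-\eta)$ or $\mathrm{Bin}(L'-1,1-\eta)$, where $L'=L+1$ at a vertex and $L'=L$ at an edge.

The simulator always uses $\mathrm{Bin}(L',1-\eta)$, and gives up if the survivors do not fit in the groups. Where its law differs from the true one, the likelihood ratio is $D/(L'\eta)$, with $D$ equal to $L'$ minus the number of survivors. Under the simulator, this ratio has second moment at most $1+1/(L\eta)\le1+1/\nu$.

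The full likelihood ratio thus has second moment at most $e^{5/2}$. By Cauchy–Schwarz, an event of true probability at least $1/2$ has simulated probability at least $e^{-5/2}/4$.

**Conclusion.** Suppose that a polynomial-time algorithm has expected ratio $1+O(\alpha^c)$ for some $c>3$. Take $\alpha=\nu^{-q}$ for a fixed integer $q>2/(c-3)$. The instance has polynomial size, and the expected additive error is $O(\nu^2\alpha^{c-3})=o(1)$.

Costs are integers, so for large $\nu$ the algorithm returns an optimum with probability at least $1/2$. Run on the simulated oracle, it yields a maximum cut with constant probability. Repeating and keeping the best cut gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
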